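\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{question*}{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}

\title[Dimension-free counts of hitting times]{Dimension-free counts of hitting times for subspaces under non-degenerate linear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The higher-dimensional Orbit Problem follows a point under iteration of a matrix $A$ and asks whether it reaches a subspace $U$. We let a subspace $V$ move in place of the point, and ask how often $\dim(A^nV+U)-\dim(A^nV\cap U)$ can be at most $\rho$. For an invertible complex matrix $A$ such that no quotient of two distinct eigenvalues is a root of unity, we prove that these times form a union of at most $N(\rho)$ points and arithmetic progressions. The bound is independent of the dimensions of $V$, of $U$, and of the ambient space. The proof uses limit points of the induced dynamics on the Grassmannian to reduce to dimension $(\rho+2)(\rho+3)$, where Schmidt's theorem on zeros of recurrences applies. For the containment $A^nV\subseteq U$ we remove the hypothesis on the eigenvalues, and we show that it cannot be removed for the collision of two planes. For an arbitrary automorphism of an infinite-dimensional space, we prove that the times still form a finite union of points and progressions, without a uniform bound.
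\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Grassmannian Orbit Problem Overview}

Kannan and Lipton \cite{KL86} showed how to decide whether the orbit of a point under a rational matrix contains another given point. The version with a subspace as target includes Skolem's Problem. It was solved by Chonev, Ouaknine, and Worrell for targets of dimension at most three \cite{COW16}, and by Bacik and Varonka for targets whose dimension is logarithmic in that of the orbit \cite{BV26}. Everett \cite{Eve24} treated the problem geometrically. In projective space the orbit is attracted to an invariant subspace $W$, and the minimal angle between $W$ and the target controls whether late visits are possible. He proposed carrying this viewpoint over to Grassmannians.

On a Grassmannian the moving object is a subspace, or \emph{flat}, and it makes a whole list of principal angles with the target. The natural measure of incidence is then the number of these angles that fail to vanish. If this number is $\nu$ for two subspaces $V,U$ of $E=\CC^d$, then
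\[
\delta(V,U):=\dim (V+U)/(V\cap U)=|\dim V-\dim U|+2\nu .
\]
The function $\delta$ is a metric, the subspace distance of coding theory \cite{KK08}. An \emph{instance} is a triple $(A,V,U)$ with $A\in GL(E)$, and for an integer $\rho$ its set of \emph{hitting times} is
\[
T_\rho=T_\rho(A,V,U)=\{n\in\ZZ:\delta(A^nV,U)\le\rho\}.
\]
When $\rho=\dim U-\dim V$, this is the set of $n$ with $A^nV\subseteq U$. The Orbit Problem is the case in which $V$ is also a line. When $\rho=\dim V+\dim U-2$, it is the set of $n$ at which the flats collide, meaning $A^nV\cap U\neq\{0\}$.

By the Skolem--Mahler--Lech theorem, $T_\rho$ is a finite union of points and \emph{progressions} $n_0+q\ZZ$, $q\geq 1$. Schmidt \cite{Sch99,Sch00} proved that the zeros of a linear recurrence of order at most $h$ need only a bounded number $Z(h)$ of points and progressions. Passing to an exterior power of $A$ then gives the bound $Z(d^{\rho+1})$ for $T_\rho$. This grows with the ambient dimension, although the definition of a hitting time involves only $\rho$ directions in which the flats disagree.

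\begin{question*}
Can the number of points and progressions in $T_\rho$ be bounded in terms of $\rho$ alone?
\end{question*}

\subsection{Statement of Results}

Call $A$ \emph{non-degenerate} if no quotient of two distinct eigenvalues is a root of unity. This is the standing assumption of \cite{Eve24}. We show that the answer is yes for non-degenerate $A$, and no in general. Throughout, $\rho\geq 0$.

Our first result is the geometric reduction behind the positive answer. A \emph{subquotient} of $E$ is a space $Q=S/S'$, where $S'\subseteq S$ are $A$-invariant. A subspace $V$ induces the subspace $V_Q=((V\cap S)+S')/S'$, so an instance induces an instance on each subquotient.

\begin{theorem}\label{thmReduce}
Let $(A,V,U)$ be an instance in any finite dimension.
\begin{enumerate}
\item Suppose $A$ is non-degenerate. Then there is a direct sum $(A',V',U')$ of subquotients, of total dimension at most $(\rho+2)(\rho+3)$, and an integer $\rho'\le\rho$, such that $T_\rho(A,V,U)$ is obtained from $T_{\rho'}(A',V',U')$ by deleting finitely many points.
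\item Suppose $A$ is diagonalizable, and possibly degenerate. Then $T_\rho(A,V,U)$ is the intersection of the sets $T_\rho$ of the subquotients of dimension at most $\rho+2$.
\end{enumerate}
\end{theorem}

Part (1) leads to our main theorem. Put
\[
h(\rho)=(\rho+3)^{2\rho+2},\qquad N(\rho)=Z(h(\rho)).
\]

\begin{theorem}\label{thmMain}
Let $A\in GL(d,\CC)$ be non-degenerate, and let $V,U$ be any subspaces of $\CC^d$. Then $T_\rho$ is a union of at most $N(\rho)$ points and progressions.

If $T_\rho$ has more than $N(\rho)$ elements, then it is infinite, and some $A$-invariant subspace $W$ with $\dim W=\dim V$ satisfies $\delta(W,U)\le\rho$. If in addition the eigenvalues of $A$ generate a torsion-free group, then $T_\rho=\ZZ$.
\end{theorem}

As an application, let $A,B$ be invertible $d\times d$ matrices whose eigenvalues together generate a torsion-free group, and let $C,D$ be arbitrary $d\times d$ matrices. Then
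\[
\rank(A^nC-DB^n)\le r
\]
holds either for all $n$ or for at most $N(2r)$ values of $n$, however large $d$ is. Indeed, $(B\oplus A)^n$ carries the graph of $C$ to the graph of $A^nCB^{-n}$, and the distance between two graphs is twice the rank of the difference of the maps.

For containment we obtain the optimal bound in the non-degenerate case, and a uniform bound with no condition on the eigenvalues. Let $Z_0(h)$ be the largest number of zeros of a non-zero non-degenerate recurrence of order at most $h$.

\begin{theorem}\label{thmContain}
Let $A\in GL(d,\CC)$, let $0\le\dim U-\dim V\le e$, and let $T=\{n\in\ZZ:A^nV\subseteq U\}$.
\begin{enumerate}
\item If $A$ is non-degenerate, then $T=\ZZ$ or $|T|\le Z_0(e+2)$. This bound is attained.
\item For every $A$, the set $T$ is a union of at most $Z(e+2)^{e^3}$ points and progressions.
\end{enumerate}
\end{theorem}

In particular, for the Orbit Problem with any invertible matrix, the number of points and progressions is bounded in terms of the dimension of the target. The first case beyond containment is the collision of two planes, and there the analog of part (2) is false.

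\begin{theorem}\label{thmExample}
For every $m\geq1$ there are a degenerate nonsingular integer matrix $A$ and two-dimensional rational subspaces $V,U$ such that $T_2=\{n:A^nV\cap U\ne\{0\}\}$ is not a union of $m$ or fewer points and progressions.
\end{theorem}

Since the dimension has disappeared from Theorem \ref{thmMain}, one may ask what happens when it is infinite. The definitions of $\delta$ and $T_\rho$ still make sense, but $A$ need not satisfy any polynomial equation. The qualitative conclusion survives.

\begin{theorem}\label{thmInfinite}
Let $A$ be any linear automorphism of a complex vector space of any dimension, and let $V,U$ be any subspaces. Then $T_\rho$ is a finite union of points and progressions. If $\delta(A^nV,U)$ is finite for all $n$, then either it equals $s|n|+O(1)$ for an integer $s\geq1$, or it agrees with a periodic function outside a finite set.
\end{theorem}

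Finally, Theorem \ref{thmReduce} also applies in continuous time.

\begin{theorem}\label{thmFlow}
Let $B$ be a $d\times d$ matrix with real eigenvalues, and let $V,U$ be any subspaces of $\CC^d$. Then $\delta(e^{tB}V,U)\le\rho$ holds either for all $t\in\RR$ or for fewer than $h(\rho)$ values of $t$.
\end{theorem}

\subsection{Overview of Techniques}

Cutting $E$ along an invariant subspace $S$ gives instances on $S$ and $E/S$, whose distances add up to at most the original distance. A hitting time therefore remains a hitting time after any sequence of cuts. The difficulty is that cuts lose distance, and so may create infinitely many new hitting times. We need cuts that lose nothing for large $|n|$ and leave only small pieces.

Following the idea of \cite{Eve24}, we locate the cuts by looking at where the orbit accumulates. Our substitute for the attracting subspace is a fixed point $W$ in the Zariski closure of the orbit of $V$, which we call a limit flat. If the distance is at most $m$ infinitely often, then both $V$ and $U$ lie within distance $2m$ of $W$. They thus have small dimension in $E/W$ and small codimension in $W$.

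In $E/W$ we take limit flats again. As long as the flats collide infinitely often, the new limit flat is small and meets the target, so dividing by it lowers the dimension of the target. Once the flats collide only finitely often, a cut loses nothing. A dual construction handles $W$. The process may produce arbitrarily many pieces, but all except a bounded number are one-dimensional, and on those the distance is constant. No analysis of Jordan blocks is needed.

\subsection{Related Work}

The number theory in this paper is imported. We use Schmidt's theorem \cite{Sch99,Sch00}, as sharpened by Amoroso and Viada \cite{AV11}, and we do not improve their bound for a point and a hyperplane. When $V$ is a line, the conditions on $A^n$ are linear, and elimination produces a recurrence of order at most $\dim U+1$; see \cite{COW16,BV26}. Theorem \ref{thmContain}(1) is therefore implicit in those papers when $\dim V=1$. We know of no earlier dimension-free count for flats of higher dimension, or for degenerate matrices.

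Arnold \cite{Arn93} introduced the Skolem--Mahler--Lech theorem into the dynamics of intersections; see also \cite{SY14}. The sequence $\dim(A^nV\cap U)$ appears in the work of Rosales-Gonz\'alez \cite{Ros96} and of Piontkovski \cite{Pio17}, for a fixed finite-dimensional instance. Wagner \cite{Wag98} and Kazhdan and Polishchuk \cite{KP21} showed that a subspace moved a bounded distance by \emph{every} element of a group is close to an invariant subspace. For the powers of a non-degenerate matrix, Theorem \ref{thmMain} with $U=V$ draws this conclusion from \emph{any} $N(\rho)+1$ exponents.

Two of our auxiliary arguments have models elsewhere. Lemma \ref{lemKneser} is in the spirit of the linear Kneser theorem of Hou, Leung, and Xiang \cite{HLX02}. Lemma \ref{lemTidy} is a vector space version of Willis's theory of tidy subgroups \cite{Wil94,Mol02}. We prove both in full.

Decision procedures for Skolem's Problem in all orders have recently been announced, for example in \cite{JH26}. Such a procedure lists the hitting times of a given instance, whereas we bound their number over all instances. Nothing below depends on these announcements.

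\section{Preliminary results}

All vector spaces are complex. They are finite-dimensional, except in Sections \ref{secDistance} and \ref{secTidy} and in the proof of Theorem \ref{thmInfinite}. A subspace $S$ is \emph{invariant} if $AS=S$. The phrase ``almost all $n$'' means all but finitely many $n\in\ZZ$.

For a subquotient $Q$ we have $(A^nV)_Q=A^nV_Q$, and we write
\[
\delta_Q(n)=\delta(A^nV_Q,U_Q).
\]
A subquotient of $Q$ is a subquotient of $E$, and by the modular law the two ways of inducing a subspace on it agree. The dimensions of the subspaces induced by $V$ on the successive quotients of a chain from $0$ to $E$ add up to $\dim V$. Non-degeneracy passes to subquotients and to the dual space.

\subsection{Linear recurrence sequences}

A \emph{linear recurrence sequence (LRS)} of order at most $h$ is a complex sequence $(u_n)_{n\in\ZZ}$ satisfying a relation $u_{n+h}=a_{h-1}u_{n+h-1}+\cdots+a_0u_n$ with $a_0\neq0$. Its \emph{roots} are the roots of the characteristic polynomial of its shortest relation. It is \emph{non-degenerate} if no quotient of two distinct roots is a root of unity. By the Skolem--Mahler--Lech theorem, a non-zero non-degenerate LRS has finitely many zeros. We use the following uniform version.

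\begin{theorem*}[Schmidt \cite{Sch00}; Amoroso and Viada \cite{AV11}]
For every $h\geq1$ there is a least integer $Z(h)$ such that the zero set of every LRS of order at most $h$ is a union of at most $Z(h)$ points and progressions. It satisfies $Z(h)\le\exp\exp(70h)$.
\end{theorem*}

\begin{lemma}\label{lemMinors}
Suppose $\dim E\le D$, where $D\geq 1$. Then $T_\rho$ is the zero set of an LRS of order at most $D^{\rho+1}$, whose roots lie in the group generated by the eigenvalues of $A$.
\end{lemma}

\begin{proof}
If $T_\rho$ is empty or equal to $\ZZ$, take a constant sequence. Otherwise let $r(n)$ be the rank of the map $V\to E/U$ induced by $A^n$. Then
\[
r(n)\le\delta_E(n)=2r(n)+\dim U-\dim V,
\]
so $T_\rho=\{n:r(n)\le r\}$ for some $r$ with $0\le r\le\rho$. Thus $T_\rho$ is the common zero set of the minors of size $r+1$ of this map.

These minors are matrix coefficients of $(\bigwedge^{r+1}A)^n$. They all satisfy the recurrence given by the characteristic polynomial of $\bigwedge^{r+1}A$, which has degree at most $D^{\rho+1}$. For each $n\notin T_\rho$, the linear combinations of the minors that vanish at $n$ form a proper subspace. Countably many proper subspaces do not cover a finite-dimensional complex vector space, so some combination has zero set exactly $T_\rho$.
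\end{proof}

\subsection{Distances between flats}\label{secDistance}

The next lemma measures the distance lost in a cut.

\begin{lemma}\label{lemCut}
Let $V,U,S$ be subspaces of $E$ with $\delta(V,U)<\infty$. Then
\[
\delta(V,U)=\delta(V_S,U_S)+\delta(V_{E/S},U_{E/S})+2\epsilon,
\quad\text{where}\quad
\epsilon=\dim\frac{(V+U)\cap S}{V_S+U_S}.
\]
The number $\epsilon$ is also the codimension of the image of $V\cap U$ in $V_{E/S}\cap U_{E/S}$. If $S$ is a hyperplane, then $\delta(V,U)\le\delta(V_S,U_S)+2$.
\end{lemma}

\begin{proof}
The kernel of the surjection $(V+U)/U\to(V_{E/S}+U_{E/S})/U_{E/S}$ is isomorphic to $((V+U)\cap S)/U_S$. Hence
\[
\dim\frac{V+U}{U}=\dim\frac{V_S+U_S}{U_S}+\dim\frac{V_{E/S}+U_{E/S}}{U_{E/S}}+\epsilon .
\]
Adding the same identity with $V$ and $U$ exchanged gives the formula.

An element of $V_{E/S}\cap U_{E/S}$ has lifts $v\in V$ and $u\in U$. Send it to the class of $v-u$ in $((V+U)\cap S)/(V_S+U_S)$. This map is well defined and surjective. The class is zero exactly when the lifts can be chosen equal, so the kernel is the image of $V\cap U$.

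Finally, let $S$ be a hyperplane. If $V_{E/S}\cap U_{E/S}=0$, then $\epsilon=0$ and $\delta(V_{E/S},U_{E/S})\le1$. Otherwise $\epsilon\le1$ and $\delta(V_{E/S},U_{E/S})=0$.
\end{proof}

In particular $\delta_Q\le\delta_E$ for every subquotient $Q$. Call $Q$ \emph{separated} if $A^nV_Q\cap U_Q=0$ for almost all $n$, and \emph{spanning} if $A^nV_Q+U_Q=Q$ for almost all $n$. For an invariant subspace $S$, the two descriptions of $\epsilon$ give
\begin{equation}\label{eqAdditive}
\begin{gathered}
\delta_E(n)=\delta_S(n)+\delta_{E/S}(n)\quad\text{for almost all }n,\\
\text{provided $E/S$ is separated or $S$ is spanning.}
\end{gathered}
\end{equation}

\subsection{Limit flats on the Grassmannian}

\begin{lemma}\label{lemLimit}
Let $A$ be non-degenerate, and let $V\subseteq E$. There is an invariant subspace $W$ with $\dim W=\dim V$ and the following property. If a subspace $U$ satisfies $\dim(A^nV\cap U)\geq j$ for infinitely many $n$, then $\dim(W\cap U)\geq j$.
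\end{lemma}

We call $W$ a \emph{limit flat} of $V$.

\begin{proof}
Choose $M\geq1$ such that the Zariski closure $G$ of $\langle A^M\rangle$ in $GL(E)$ is connected. Then $\langle A^q\rangle$ is dense in $G$ for every positive multiple $q$ of $M$, since its closure has finite index. The closure $\overline{GV}$ of the orbit of $V$ in the Grassmannian is a projective variety on which $G$ acts. A connected solvable linear algebraic group acting on a non-empty projective variety has a fixed point \cite[Theorem 10.4]{Bor91}. Let $W\in\overline{GV}$ be fixed by $G$.

By non-degeneracy, $z\mapsto z^M$ is injective on the spectrum of $A$, and its derivative does not vanish there. Hermite interpolation of its local inverses shows that $A$ is a polynomial in $A^M$. Hence $AW=W$.

Suppose $\dim(A^nV\cap U)\geq j$ for infinitely many $n$. By Lemma \ref{lemMinors} and the Skolem--Mahler--Lech theorem, this holds on a progression $n_0+q\ZZ$, and we may take $q$ to be a multiple of $M$. The closed subset $\{X:\dim(A^{n_0}X\cap U)\geq j\}$ of the Grassmannian contains $A^{qk}V$ for all $k$. It therefore contains $\overline{GV}$, and in particular $W$. Since $A^{n_0}W=W$, the lemma follows.
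\end{proof}

\subsection{Cutting along limit flats}

We first treat a moving flat of small dimension.

\begin{lemma}\label{lemChain}
Let $A$ be non-degenerate, and suppose $\dim V\le m$. There are invariant subspaces $0=S_{-1}\subseteq S_0\subseteq\cdots\subseteq S_l=E$ such that $E/S_i$ is separated for every $i\geq0$ and, with $b_i=\dim U_{S_i/S_{i-1}}$,
\[
\dim S_0\le mb_0,\qquad \dim S_i/S_{i-1}\le1+mb_i\quad(i\geq1).
\]
\end{lemma}

\begin{proof}
We claim that every invariant $S$ lies in an invariant $\widehat S$ such that $E/\widehat S$ is separated and
\[
\dim\widehat S/S\le m\dim U_{\widehat S/S}.
\]
If $E/S$ is separated, take $\widehat S=S$. Otherwise let $S'/S$ be a limit flat of $V_{E/S}$. It has dimension at most $m$, and by Lemma \ref{lemLimit} it meets $U_{E/S}$ non-trivially. Thus $\dim S'/S\le m\dim U_{S'/S}$ and $\dim U_{E/S'}<\dim U_{E/S}$. Repeat with $S'$ in place of $S$. The process stops, and adding the inequalities proves the claim.

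Put $S_0=\widehat0$. While $S_{i-1}\neq E$, choose an invariant $S\supset S_{i-1}$ with $\dim S/S_{i-1}=1$, and put $S_i=\widehat S$.
\end{proof}

A limit flat reduces the general case to this lemma and its dual.

\begin{proposition}\label{propChain}
Let $A$ be non-degenerate, and suppose $\delta_E(n)\le m$ for infinitely many $n$. There is a chain of invariant subspaces from $0$ to $E$ whose successive quotients $Q_i$ satisfy
\[
\delta_E(n)=\sum_i\delta_{Q_i}(n)\ \text{ for almost all }n,
\qquad
\sum_{\dim Q_i\geq2}\dim Q_i\le m(m+1).
\]
\end{proposition}

\begin{proof}
Let $W$ be a limit flat of $V$. By Lemma \ref{lemLimit}, $\delta(W,U)\le m$. Choosing $n$ with $\delta_E(n)\le m$, we obtain $\delta(V,W)=\delta(A^nV,W)\le2m$. Since $V$ and $W$ have the same dimension,
\[
\dim V_{E/W}=\dim W/V_W\le m .
\]

\emph{Above $W$.} Apply Lemma \ref{lemChain} to $E/W$. We get invariant subspaces $W\subseteq S_0\subseteq\cdots\subseteq S_l=E$ with each $E/S_i$ separated, and integers $b_i\geq0$ with
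\[
\dim S_0/W\le mb_0,\qquad \dim S_i/S_{i-1}\le1+mb_i,\qquad \sum_{i\geq0} b_i=\dim U/(U\cap W).
\]

\emph{Below $W$.} Let $A$ act on $W^*$ by its inverse transpose. The annihilator of $V_W$ has dimension at most $m$, so Lemma \ref{lemChain} applies to the annihilators of $V_W$ and $U_W$. Taking annihilators of the resulting chain gives invariant subspaces $W\supseteq R_0\supseteq\cdots\supseteq R_k=0$, and integers $a_i\geq0$ with
\[
\dim W/R_0\le ma_0,\qquad \dim R_{i-1}/R_i\le1+ma_i,\qquad \sum_{i\geq0} a_i=\dim W/(U\cap W).
\]
Each quotient $R_i^*$ of $W^*$ is separated, and the two subspaces induced on it are the annihilators of $V_{R_i}$ and $U_{R_i}$. Two subspaces span a space exactly when their annihilators meet trivially. Hence each $R_i$ is spanning.

\emph{The chain.} Take
\[
0=R_k\subseteq\cdots\subseteq R_0\subseteq S_0\subseteq\cdots\subseteq S_l=E .
\]
We make no cut at $W$ itself. By \eqref{eqAdditive}, the identities
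\begin{align*}
\delta_E&=\delta_{S_0}+\delta_{E/S_0}, & \delta_{E/S_{i-1}}&=\delta_{S_i/S_{i-1}}+\delta_{E/S_i},\\
\delta_{S_0}&=\delta_{R_0}+\delta_{S_0/R_0}, & \delta_{R_{i-1}}&=\delta_{R_i}+\delta_{R_{i-1}/R_i}
\end{align*}
hold for $i\geq1$ and almost all $n$. This proves the first assertion.

The middle quotient $S_0/R_0$ has dimension at most $m(a_0+b_0)$. If $i\geq1$ and $\dim S_i/S_{i-1}\geq2$, then $b_i\geq1$, so $\dim S_i/S_{i-1}\le(m+1)b_i$. The same holds for $R_{i-1}/R_i$ and $a_i$. The quotients of dimension at least two thus have total dimension at most
\[
(m+1)\Big(\sum a_i+\sum b_i\Big)=(m+1)\,\delta(W,U)\le m(m+1).\qedhere
\]
\end{proof}

\subsection{Containment of flats}

Two further lemmas are needed for Theorem \ref{thmContain}. The first extracts a point and a hyperplane from a containment problem.

\begin{lemma}\label{lemWitness}
Let $H$ be a commutative unital algebra of operators on $E$, and let $B\in GL(E)$ commute with $H$. Let $0\in K\subseteq\ZZ$, and write $\Sigma X=\sum_{k\in K}B^kX$. Suppose $HV\subseteq V$, $\dim\Sigma V/V\le e$, and $\Sigma V$ is not $B$-invariant. Then the $H[B]$-module $E$ has a subquotient $Q$ of dimension at most $e+2$, containing a vector $v$ such that $Hv=\CC v$, the vectors $B^kv$ with $k\in\ZZ$ span $Q$, and those with $k\in K$ span a hyperplane.
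\end{lemma}

\begin{proof}
Choose a subquotient module $Q$ of least dimension such that $X=\Sigma(V_Q)$ is not $B$-invariant. Both $V_Q$ and $X$ are stable under $H$. Since $V_Q\subseteq X\subseteq(\Sigma V)_Q$, Lemma \ref{lemCut} gives $\dim X/V_Q\le e$.

If $S\subseteq Q$ is a non-zero submodule, minimality applied to $Q/S$ shows that $X+S$ is a submodule. Hence $X$ contains no non-zero submodule. If $S$ is a proper submodule, minimality applied to $S$ shows that $\Sigma(V_Q\cap S)$ is a submodule. It lies in $X$, so $V_Q\cap S=0$.

Commuting operators are simultaneously triangularizable, so $Q$ has submodules of dimension one and of codimension one. The latter meet $V_Q\neq0$ trivially, and so $V_Q=\CC v$. The vector $v$ lies in no proper submodule and satisfies $Hv=\CC v$. Hence the $B^kv$ span $Q$. If $S$ is a submodule of dimension one, then $X+S$ is a submodule containing $v$, so it equals $Q$. Thus $X$ is a hyperplane, and $\dim X\le e+1$.
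\end{proof}

The second lemma supplies a bounded quantity on which to induct.

\begin{lemma}\label{lemKneser}
Let $0\in T\subseteq\ZZ$, let $V=\bigcap_{n\in T}A^{-n}U$, and suppose $\dim U/V\le e$. Put
\[
H=\{f\in\CC[A]:fV\subseteq V\},\qquad L=\{f\in\CC[A]:fV\subseteq U\}.
\]
Then $\dim L/H\le e^3$.
\end{lemma}

\begin{proof}
There are $n_1,\dots,n_k\in T$, with $k\le e$, such that $V=U\cap\bigcap_iA^{-n_i}U$. Let $V_1$ be the intersection of the kernels of the maps $V\to U/V$ induced by the $A^{n_i}$. Then $\dim V/V_1\le e^2$.

Let $f\in L$ and $v\in V_1$. Then $fv\in U$, and $A^{n_i}fv=fA^{n_i}v\in fV\subseteq U$ for every $i$. Hence $fv\in V$. We obtain a linear map $L\to\operatorname{Hom}(V/V_1,U/V)$ with kernel $H$.
\end{proof}

\subsection{Growth of distances in infinite dimension}\label{secTidy}

\begin{lemma}\label{lemTidy}
Let $A$ be an automorphism of any vector space, and suppose $\delta(AV,V)<\infty$. There are a subspace $W$ at finite distance from $V$ and an integer $s\geq0$ such that $\delta(A^nW,W)=s|n|$ for all $n\in\ZZ$.
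\end{lemma}

\begin{proof}
The class of subspaces at finite distance from $V$ is closed under sums, intersections, and $A^{\pm1}$. For $X$ in this class put $[X]=\dim X/(X\cap V)-\dim V/(X\cap V)$. Then $[X]-[Y]=\dim X/Y$ when $Y\subseteq X$. It follows that $[X+Y]+[X\cap Y]=[X]+[Y]$, and that $\iota=[AX]-[X]$ does not depend on $X$.

Write $\sigma X=X+AX$, $\tau X=X\cap AX$, and $f(X)=\dim\sigma X/X$. Since $\sigma(X+Y)=\sigma X+\sigma Y$ and $\sigma(X\cap Y)\subseteq\sigma X\cap\sigma Y$, we have
\[
f(X+Y)+f(X\cap Y)\le f(X)+f(Y).
\]
Let $p$ be the minimum of $f$. The set of minimizers is therefore closed under sums, intersections, and $A^{\pm1}$, and hence under $\sigma$ and $\tau$. For a minimizer $X$ we have $[\tau X]=[AX]-p$, so $[\sigma\tau X]=[AX]$. As $\sigma\tau X\subseteq AX$, this gives
\begin{equation}\label{eqTidy}
\tau X+A\tau X=AX .
\end{equation}

Fix a minimizer $W$ and $n\geq1$, and put $Y=W+A^nW$. Since $\tau^jW=W\cap\cdots\cap A^jW$, the space $Y$ contains every $\tau^jW$, and it contains $A\tau^{n-1}W$. If it contains $A\tau^jW$ with $j\geq1$, then by \eqref{eqTidy} it contains $A\tau^{j-1}W$. Thus $Y\supseteq AW$, and so $Y\supseteq W+A(W+A^{n-1}W)$. By induction on $n$,
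\[
W+A^nW=W+AW+\cdots+A^nW=\sigma^nW .
\]
Hence $[Y]=[W]+np$, and $\delta(A^nW,W)=2[Y]-[W]-[A^nW]=n(2p-\iota)$. Negative $n$ follow by symmetry.
\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thmReduce}]
(1) We first find an invariant subspace $F$ such that
\begin{equation}\label{eqF}
\{n:\delta_F(n)\le\rho+2\}\text{ is infinite},\qquad
\{n:\delta_F(n)\le\rho\}\setminus T_\rho\text{ is finite}.
\end{equation}
If $T_\rho$ is infinite, take $F=E$. Otherwise take a complete invariant flag $0=F_0\subset\cdots\subset F_d=E$, and let $F=F_i$ be its first member for which $\{n:\delta_{F_i}(n)\le\rho\}$ is finite. Then $i\geq1$, and $\delta_{F_{i-1}}(n)\le\rho$ for infinitely many $n$. Lemma \ref{lemCut} gives $\delta_{F_i}\le\delta_{F_{i-1}}+2$, so \eqref{eqF} holds.

Apply Proposition \ref{propChain} to $F$ with $m=\rho+2$. Let $(A',V',U')$ be the direct sum of the quotients $Q_i$ of dimension at least two. Its dimension is at most $(\rho+2)(\rho+3)$. On each remaining quotient $\delta_{Q_i}$ is constant; let $c\geq0$ be the sum of these constants. By Lemma \ref{lemCut},
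\begin{equation}\label{eqCompare}
c+\delta(A'^nV',U')\le\delta_F(n)\le\delta_E(n)\qquad\text{for all }n,
\end{equation}
and the first inequality is an equality for almost all $n$. Put $\rho'=\rho-c$. Then $T_\rho\subseteq T_{\rho'}(A',V',U')$, and the difference is finite by \eqref{eqF}.

(2) By Lemma \ref{lemCut}, $T_\rho$ is contained in the intersection. Conversely, let $n\notin T_\rho$. After replacing $V$ by $A^nV$ we may take $n=0$. Choose a subquotient $Q$ of least dimension with $\delta_Q(0)>\rho$. The action of $A$ on $Q$ is diagonalizable.

If $V_Q+U_Q\neq Q$, choose an invariant line $S$ not contained in $V_Q+U_Q$. Then $\delta_S(0)=0$ and $\epsilon=0$ in Lemma \ref{lemCut}, so $\delta_{Q/S}(0)=\delta_Q(0)$. If $V_Q\cap U_Q\neq0$, choose an invariant hyperplane $S$ not containing $V_Q\cap U_Q$. This intersection maps onto $Q/S$, so $\delta_{Q/S}(0)=0$ and $\epsilon=0$, and $\delta_S(0)=\delta_Q(0)$. Both conclusions contradict minimality.

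Hence $Q=V_Q\oplus U_Q$, and $\dim Q=\delta_Q(0)$. For an invariant hyperplane $S\subset Q$, minimality and Lemma \ref{lemCut} give $\delta_Q(0)\le\delta_S(0)+2\le\rho+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
Let $T'=T_{\rho'}(A',V',U')$ be given by Theorem \ref{thmReduce}(1). If $\rho'<0$, then $T'$ and $T_\rho$ are empty. Otherwise, by Lemma \ref{lemMinors} with $D=(\rho+3)^2$, the set $T'$ is the zero set of an LRS of order at most $h(\rho)$. It is therefore a union of at most $N(\rho)$ points and progressions.

Let $P$ be one of these progressions. Almost all of $P$ lies in $T_\rho$. By Lemma \ref{lemMinors}, $T_\rho$ is also the zero set of an LRS. The restriction of this LRS to $P$ is an LRS with almost all terms zero, so it vanishes identically. Thus $P\subseteq T_\rho$, and $T_\rho$ is the union of all the progressions and some of the points.

If $|T_\rho|>N(\rho)$, then a progression occurs, and $T_\rho$ is infinite. By Lemma \ref{lemLimit}, a limit flat $W$ of $V$ satisfies $\delta(W,U)\le\rho$. If the eigenvalues generate a torsion-free group, then the LRS of Lemma \ref{lemMinors} is non-degenerate. Having infinitely many zeros, it is zero.
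\end{proof}

\begin{proof}[Proof of Theorem \ref{thmContain}]
We may suppose that $T$ is non-empty. After replacing $V$ by some $A^nV$, we may suppose $0\in T$.

(1) Suppose $T\neq\ZZ$. The subspace $\sum_{n\in T}A^nV$ lies between $V$ and $U$, so it is not invariant. Apply Lemma \ref{lemWitness} with $H=\CC$, $B=A$, and $K=T$, and let $\phi$ be a linear form defining the hyperplane. Then $\phi(A^nv)$ is a non-zero non-degenerate LRS of order at most $e+2$ that vanishes on $T$. Hence $|T|\le Z_0(e+2)$.

Conversely, take a non-degenerate LRS of order at most $e+2$ with exactly $Z_0(e+2)$ zeros. Its companion matrix, the line spanned by its initial vector, and a coordinate hyperplane form an instance attaining the bound.

(2) Enlarge $V$ to $\bigcap_{n\in T}A^{-n}U$. This does not change $T$, and still $\dim U/V\le e$. Let $H$ and $L$ be as in Lemma \ref{lemKneser}. For a progression $P$ meeting $T$, put
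\[
L_P=\sum_{n\in T\cap P}A^nH\subseteq L,\qquad \ell(P)=\dim L_P-\dim H .
\]
Then $0\le\ell(P)\le e^3$. Write $Z=Z(e+2)$. We prove by induction on $\ell(P)$ that $T\cap P$ is a union of at most $Z^{\ell(P)}$ points and progressions. The case $P=\ZZ$ is the theorem.

We may suppose that $T\cap P$ has at least two elements, and that $P$ is the smallest progression containing $T\cap P$. Write $P=n_0+q\ZZ$ with $n_0\in T$, and put
\[
B=A^q,\qquad K=\{k:n_0+qk\in T\}.
\]
The set $K$ contains $0$ and generates $\ZZ$. If $K=\ZZ$ we are done, so suppose $K\neq\ZZ$. Then $\ell(P)\geq1$. Indeed, $\ell(P)=0$ would give $B^k\in H$, and so $B^kV=V$, for all $k\in K$. This would force $BV=V$ and $K=\ZZ$.

The subspace $\sum_{k\in K}B^kA^{n_0}V$ lies between $A^{n_0}V$ and $U$, and it is not $B$-invariant because $K\neq\ZZ$. Apply Lemma \ref{lemWitness} to $H$, $B$, $K$, and $A^{n_0}V$. We obtain $Q$, $v$, and a hyperplane $X=\ker\phi$. The sequence $u_k=\phi(B^kv)$ is a non-zero LRS of order at most $e+2$. Its zero set contains $K$ and is a union of at most $Z$ points and progressions. Let $J=k_0+s\ZZ$ be one of these progressions that meets $K$, and put $P'=n_0+qJ$. It suffices to prove $\ell(P')<\ell(P)$, since induction then gives the bound $Z\cdot Z^{\ell(P)-1}$.

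Suppose instead that $L_{P'}=L_P$. Then $B^k\in\sum_{j\in K\cap J}B^jH$ for every $k\in K$. Applying this to $v$, and using $Hv=\CC v$, shows that the $B^jv$ with $j\in K\cap J$ span $X$. Every $B^jv$ with $j\in J$ lies in $X$. Hence $X$ is the span of the orbit of $B^{k_0}v$ under the powers of $B^s$. In particular $B^sX=X$, so $\phi$ belongs to
\[
\Psi=\{\psi\in Q^*:\psi\circ B^s=\theta\psi\}
\]
for some $\theta\neq0$. An element of $\Psi$ that vanishes at $B^{k_0}v$ vanishes on $X$, and so is a multiple of $\phi$. Thus $\dim\Psi\le2$.

The transpose of $B$ preserves $\Psi$, and it is diagonalizable there because its $s$th power is the scalar $\theta$. Since $u_0=0$, it follows that $u_k=c(\beta_1^k-\beta_2^k)$ for some non-zero $c,\beta_1,\beta_2$. The zero set of such a sequence is a subgroup of $\ZZ$. It contains $K$, so it is all of $\ZZ$. This contradicts $u\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmExample}]
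Let $p_1,\dots,p_m$ be distinct primes, let $q$ be their product, and put $n_i=q/p_i$. Let $C_i$ be the cyclic shift of the coordinates of $\CC^{p_i}$, and let $w_i$ be the first standard basis vector of that space. On $\CC^3\oplus\bigoplus_i\CC^{p_i}$ take
\[
A=\operatorname{diag}(1,1,2)\oplus C_1\oplus\cdots\oplus C_m .
\]
With $\ell_i(x,y)=y-2^{n_i}x$, define
\begin{align*}
V&=\{(x,y,x,\ \ell_1(x,y)w_1,\dots,\ell_m(x,y)w_m):x,y\in\CC\},\\
U&=\{(x,y,y,\ \ell_1(x,y)w_1,\dots,\ell_m(x,y)w_m):x,y\in\CC\}.
\end{align*}
The vector of $V$ with parameters $(x,y)$ is sent into $U$ by $A^n$ exactly when $y=2^nx$ and $\ell_i(x,y)(C_i^nw_i-w_i)=0$ for all $i$. A non-zero solution has $x\neq0$ and $\ell_i(x,y)=(2^n-2^{n_i})x$. So $n\in T_2$ exactly when, for each $i$, either $p_i$ divides $n$ or $n=n_i$. That is,
\[
T_2=q\ZZ\cup\{n_1,\dots,n_m\}.
\]
A progression through $n_i$ contains infinitely many integers congruent to $n_i$ modulo $q$, so it is not contained in $T_2$. Each $n_i$ must therefore be listed as a point, and at least $m+1$ points and progressions are needed.
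\end{proof}

\begin{proof}[Proof of Theorem \ref{thmInfinite}]
The set of $n$ with $\delta_E(n)<\infty$ is empty or a coset of the subgroup $\{n:\delta(A^nV,V)<\infty\}$. If it has at most one element there is nothing to prove. If it is $n_0+q\ZZ$, replace $V$ by $A^{n_0}V$ and $A$ by $A^q$. We may thus suppose that $\delta_E(n)$ is always finite, and it suffices to prove the dichotomy.

Take $W$ and $s$ from Lemma \ref{lemTidy}. By the triangle inequality, $\delta_E(n)$ differs from $s|n|$ by at most $\delta(V,W)+\delta(W,U)$. It remains to treat $s=0$, in which case $W$ is invariant.

Regard $E/W$ as a module over the principal ideal domain $\CC[z,z^{-1}]$, with $z$ acting as $A$. The finite-dimensional spaces $V_{E/W}$ and $U_{E/W}$ generate a finitely generated submodule. Let $S/W$ be its torsion submodule, which is finite-dimensional. Then $V_{E/S}$ and $U_{E/S}$ are finite-dimensional subspaces of a free module, so their elements involve only a bounded range of powers of $z$. For large $|n|$, multiplication by $z^n$ moves this range off itself. Hence $E/S$ is separated.

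The same argument applies to $W^*$ and the annihilators of $V_W$ and $U_W$, which are finite-dimensional. It gives a finite-dimensional invariant subspace $F\subseteq W^*$ with $W^*/F$ separated. Let $R\subseteq W$ be the common kernel of $F$. Then $R$ is invariant and of finite codimension in $W$, and $W^*/F=R^*$. As in Proposition \ref{propChain}, $R$ is spanning.

By \eqref{eqAdditive}, for almost all $n$,
\[
\delta_E(n)=\delta_R(n)+\delta_{S/R}(n)+\delta_{E/S}(n).
\]
For almost all $n$, the first term equals $\dim R/V_R+\dim R/U_R$ and the last equals $\dim V_{E/S}+\dim U_{E/S}$. The space $S/R$ is finite-dimensional, so $\delta_{S/R}$ takes finitely many values. By Lemma \ref{lemMinors} and the Skolem--Mahler--Lech theorem, it agrees with a periodic function outside a finite set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmFlow}]
Let $\mathcal T=\{t\in\RR:\delta(e^{tB}V,U)\le\rho\}$, and suppose $\mathcal T$ is neither empty nor $\RR$. First let $D\geq d$. As in Lemma \ref{lemMinors}, $\mathcal T$ lies in the zero set of a non-zero minor of size at most $\rho+1$. This minor has the form $\sum_ip_i(t)e^{\mu_it}$, with distinct real $\mu_i$ and polynomials $p_i$ satisfying $\sum_i(1+\deg p_i)\le D^{\rho+1}$. Rolle's theorem, applied to its real or imaginary part, shows that it has fewer than $D^{\rho+1}$ real zeros \cite[Part V, Problem 75]{PS76}. In particular $\mathcal T$ is finite.

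The matrix $A=e^B$ has positive eigenvalues, so it is non-degenerate, and $B$ is a polynomial in $A$. Apply the construction of Theorem \ref{thmReduce}(1). Its subquotients carry an action of $B$; let $B'$ be the induced operator on their direct sum. The comparison \eqref{eqCompare} comes from Lemma \ref{lemCut}, so it also holds with $e^{tB}$ in place of $A^n$. Hence
\[
\mathcal T\subseteq\mathcal T'=\{t\in\RR:\delta(e^{tB'}V',U')\le\rho'\}.
\]
Since $\mathcal T\cap\ZZ$ is finite, so is $\mathcal T'\cap\ZZ$, and therefore $\mathcal T'\neq\RR$. The first paragraph, applied to $\mathcal T'$ with $D=(\rho+3)^2$, gives $|\mathcal T|<h(\rho)$.
\end{proof}

\section{Concluding remarks}

For decidability, non-degeneracy is a harmless assumption, since one may split the orbit into residue classes. For counting it is essential. If $A^M$ is non-degenerate, Theorem \ref{thmMain} gives the bound $MN(\rho)$, and Theorem \ref{thmExample} shows that some dependence on $M$ must remain.

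The examples in Theorem \ref{thmExample} all contain a progression, however, and this leaves one question that we have not settled. If $A$ is degenerate and $T_\rho$ is \emph{finite}, is $|T_\rho|$ bounded in terms of $\rho$? Theorem \ref{thmContain}(2) gives a positive answer for containment.

The value of $N(\rho)$ is presumably far too large. Taking $V$ to be a line shows that no valid bound is smaller than $Z_0(\rho+2)$, and any improvement in the estimate for $Z$ improves Theorem \ref{thmMain} at once. On the geometric side, we do not know whether the quadratic dimension in Theorem \ref{thmReduce}(1) can be made linear in $\rho$, as it is in Theorem \ref{thmReduce}(2).

\end{document}
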